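# CONTRASTIVE DIVERGENCE ATTAINS MAXIMUM LIKELIHOOD WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

The Contrastive Divergence (CD) algorithm replaces the intractable term of the likelihood gradient by the output of $m$ Markov chain steps started at the data. Existing comparisons with the Maximum Likelihood Estimate (MLE) require many independent observations and a chain that runs long enough to relax. In network analysis there is one observation, and the chain may need exponential time to mix. This paper shows that CD can nevertheless be asymptotically equivalent to the MLE, even with $m=1$. We prove that if the sufficient statistic is a combination of finitely many approximate eigenfunctions of the sampler, then, under a one-step drift condition, CD converges from any starting point to a weighted least squares version of the MLE. The chain length affects only the weights. We verify these conditions for one dense exponential-family random graph, at almost every ferromagnetic parameter and almost every interior point of the replica symmetric phase. In the edge, two-star and triangle model, CD is efficient for every polynomial chain length, and so is maximum pseudo-likelihood. In the ferromagnetic edge–triangle model on $n$ vertices, CD is efficient exactly when $m/n^2\to\infty$.

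## 1. Introduction.

1.1. *Exponential Families Observed Once.* For each $n$, consider an exponential family on a finite set,
$$p_\theta(x)=e^{\theta^T\phi(x)-\Lambda(\theta)},\qquad\theta\in\Theta\subset\mathbb R^d,$$
and a single observation $X\sim p_{\theta_\star}$. The MLE $\hat\theta$ is found by ascending the gradient $\phi(X)-\mathbb E_\theta\phi$, whose second term is usually intractable. An i.i.d. sample is the special case $X=(X_1,\dots,X_n)$.

Our main example is the exponential-family random graph model (ERGM). Here $x$ is the adjacency matrix of a graph on $n$ vertices, and $N=\binom n2$. Let $H$ be a graph with $|H|$ edges and $v(H)$ vertices, none isolated. Write $\tau_H(x)$ for the average of $\prod_{ab\in H}x_{\iota(a)\iota(b)}$ over injective placements $\iota$ of the vertices of $H$. The statistics are
$$\phi_j(x)=N\tau_{F_j}(x),\qquad 1\le j\le d,\tag{1.1}$$
for fixed graphs $F_j$, with $F_1$ a single edge. The edge, the two-star and the triangle give the *triad model* of Frank and Strauss [9].

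1.2. *Contrastive Divergence.* Let $K_\theta$ be a Markov kernel that preserves $p_\theta$. Hinton's CD-$m$ algorithm [11] iterates
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t+\eta\big[\phi(X)-\phi(X_t^{(m)})\big]\Big),\qquad X_t^{(m)}\sim K_{\theta_t}^m(X,\cdot),\tag{1.2}$$
where $\Pi_\Theta$ is Euclidean projection. We write $\bar\theta_t=t^{-1}\sum_{s<t}\theta_s$. Given the data, the mean update direction is
$$g_m(\theta)=\phi(X)-K_\theta^m\phi(X).$$
For ERGMs we use the random-scan Gibbs sampler, which resamples one uniformly chosen pair of vertices. Then $Ng_1$ is the gradient of the log pseudo-likelihood [12, 21]. CD is used to fit ERGMs in [8, 15].

1.3. *Theoretical Studies on Contrastive Divergence and Network Estimation.* Jiang, Wu, Jin and Wong [14] asked whether CD is consistent and how close it comes to the MLE. For i.i.d. data, a uniform spectral gap and sufficiently large $m$, they obtained a rate of nearly $n^{-1/3}$. Their ERGM example uses many independent graphs on ten vertices. Glaser, Huang and Gretton [10] improved the rate to $n^{-1/2}$, and came within a factor four of the Cramér–Rao bound with $m$ of order $\log n$. They too assume i.i.d. data and a form of spectral gap.

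A single large network falls outside these results. On an open set of parameters its Gibbs sampler has mixing time $e^{\Omega(n)}$ [1], and distinct parameters can have the same graph limit [4]. Mukherjee and Xu [19] gave consistent estimates for the two-star model. Deb [6] proved a central limit theorem for the maximum pseudo-likelihood estimate (MPLE) of the edge coefficient alone, and proved efficiency of one-parameter MPLEs in Ising models on dense regular graphs. Mukherjee, Sen and Wu [18] showed that the joint pseudo-likelihood is ill-conditioned in the edge–three-star model and in a ferromagnetic regime of the edge–triangle model. Simulations have favored the MLE over the MPLE [22]. We know of no earlier theorem that determines the efficiency of CD from one network.

Several of our tools have precedents. Yuille [24] expanded the CD bias in eigenfunctions of the kernel, and approximate eigenfunctions are central to Stein's method [20]. The Foster–Lyapunov treatment of the iterates follows [14]. Centered subgraph counts go back to Janson [13]. Their fluctuations in ERGMs, and those of ordinary counts, are studied in [7, 16, 17, 23]. In particular, [7] contains the subcritical two-star linearity relation and the first two variances in (2.3), and [17] conditions on rows of the adjacency matrix as we do in Lemma 4.1. The induction in Lemma 4.2 follows the loop-equation method of random matrix theory [2]. We prove the fluctuation estimates that we use, because we need them for all moments, both signs of interaction and nearby parameters.

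1.4. *Organization of Paper.* Section 2 states a general theorem and its consequence for ERGMs. Section 3 proves the general theorem. Far from $\theta_\star$, a power of the likelihood ratio shows that $g_m$ points the right way for every $m$. Near $\theta_\star$, $g_m$ is a reweighted likelihood gradient. One drift inequality joins the two regions. Section 4 verifies the assumptions in examples, and Section 5 discusses consequences and limitations.

## 2. Main Result.

Constants $c,C>0$ do not depend on $n$ and may change from line to line. All statements are for large $n$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. We write $Z=\tilde O(\beta_n)$ if every $L^k$ norm of $Z$ is at most $\beta_n(\log n)^{C_k}$, uniformly over the laws under consideration. Thus a variable that is $\tilde O(n^{-c})$ exceeds $n^{-c/2}$ only on a negligible event.

**(A1)** $\Theta$ is a fixed compact convex set with $\theta_\star$ in its interior, and $\theta\mapsto K_\theta(x,\cdot)$ is $n^C$-Lipschitz in total variation. For a fixed $r\ge d$ there are an $r\times d$ matrix $A$ and an $\mathbb R^r$-valued statistic $Y$ with
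$$\phi=\text{const}+A^TY,\qquad\|Y\|\le n^C,\qquad n^c\|u\|\le\|Au\|\le n^C\|u\|.$$

The matrix $A^TA$ plays the role of the Fisher information, and it may be badly conditioned. Put
$$z(\theta)=A(\theta-\theta_\star),\qquad\mathcal N=\{\theta:\|z(\theta)\|\le\log n\}.$$

**(A2)** $Y\Rightarrow N(0,I_r)$ under $p_{\theta_\star}$, and $\mathbb E_\theta Y=z(\theta)+\tilde O(n^{-c})$ for $\theta\in\mathcal N$.

The next condition says that the coordinates of $Y$ are approximate eigenfunctions. It allows other functions to relax arbitrarily slowly.

**(A3)** There are $\gamma_1,\dots,\gamma_r\in[n^{-C},1]$ with bounded ratios such that, under $p_\theta$ for $\theta\in\mathcal N$,
$$(I-K_\theta)Y_k=\gamma_k\big(Y_k-\mathbb E_\theta Y_k+\tilde O(n^{-c})\big).$$

Let $\gamma=\min_k\gamma_k$. The last condition concerns a single step of the sampler at a wrong parameter.

**(A4)** There is $s\in(0,1)$ such that for every $k$ there is $B$ with the following property. If $\|z(\theta')\|\le\sqrt{\log n}$, $\theta\in\Theta$ and $\|A(\theta'-\theta)\|\ge B\sqrt{\log n}$, then $\rho=p_{\theta'}/p_\theta$ satisfies
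$$\big\|(K_\theta\rho^s-e^{-\gamma}\rho^s)_+\big\|_{L^{1/s}(p_\theta)}\le n^{-k}.$$

Define $w_k=1-(1-\gamma_k)^m$ and $D=\operatorname{diag}(w_1,\dots,w_r)$. The ordinary and weighted projections onto the range of $A$ are
$$P=A(A^TA)^{-1}A^T,\qquad P_m=A(A^TDA)^{-1}A^TD.$$

**THEOREM 2.1.** *Assume (A1)–(A4), and let $m=m(n)\ge1$ be bounded by a polynomial in $n$. There is a constant $\nu$ such that, for any $\theta_0\in\Theta$, $0<\eta\le n^{-\nu}$ and $t\ge n^\nu/\eta$,*
$$z(\hat\theta)=PY+o_p(1),\qquad z(\theta_t)=P_mY+o_p(1),\qquad z(\bar\theta_t)=P_mY+o_p(1).\tag{2.1}$$
*Moreover $\limsup_{t\to\infty}\|z(\bar\theta_t)-P_mY\|=o_p(1)$.*

We call CD-$m$ *efficient* if $\|A(\theta_t-\hat\theta)\|=o_p(1)$ for such $\eta$ and $t$. Its distance from the MLE is then negligible compared with the standard error in every direction. By (2.1), this happens exactly when $P_m-P\to0$. In particular, it happens for every $m$ if the range of $A$ is invariant under $\operatorname{diag}(\gamma_k)$.

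We turn to ERGMs. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $\tau_H(W)$ denotes its homomorphism density. With $\operatorname{ent}(y)=-y\log y-(1-y)\log(1-y)$, let
$$\Phi(W)=\sum_j\theta_{\star j}\tau_{F_j}(W)+\int\operatorname{ent}(W).$$
The *replica symmetric phase* consists of the parameters at which a constant maximizes $\Phi$. A parameter is *ferromagnetic* if its coordinates after the first are nonnegative.

**DEFINITION 2.1** (regular parameter). *The parameter $\theta_\star$ is regular if there are $p\in(0,1)$ and $\kappa>0$ such that, for all graphons $W$,*
$$\Phi(W)\le\Phi(p)-\kappa\|W-p\|_2^2.\tag{2.2}$$

Regularity is generic. Fix $\theta_{\star2},\dots,\theta_{\star d}$. For all but countably many $\theta_{\star1}$, the scalar function $y\mapsto\Phi(y)$ has a unique maximizer $p$ with $\Phi''(p)<0$, so (2.2) holds for constant $W$. It extends to all $W$ in two cases.

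- If $\theta_\star$ is ferromagnetic, Hölder's inequality gives $\Phi(W)\le\iint\Phi(W(u,v))\,du\,dv$, as in [4].
- Suppose $\theta_\star$ is interior to the replica symmetric phase. Let $\operatorname{kl}(y)$ be the Kullback–Leibler divergence of Bernoulli$(y)$ from Bernoulli$(p)$. Up to a constant, the functional at $(1+\epsilon)\theta_\star-\epsilon(\operatorname{logit}p,0,\dots,0)$ is $(1+\epsilon)[\Phi(W)-\Phi(p)]+\epsilon\int\operatorname{kl}(W)$. For small $\epsilon>0$ this is nonpositive on constants, hence on all graphons. Pinsker's inequality gives (2.2).

The first case includes almost all of the exponentially slow mixing region of [1].

Let $b_1(F),b_2(F),b_3(F)$ count the edges, two-stars and triangles of $F$. At a regular parameter put $q=p(1-p)$ and
$$a_k(u)=\sum_ju_j\,b_k(F_j)\,p^{|F_j|-k},\qquad\lambda_1=-q\Phi''(p),\quad\lambda_2=2-2qa_2(\theta_\star),\quad\lambda_3=3,$$
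$$\sigma_1^2=qN/\lambda_1,\qquad\sigma_2^2=2q^2n/\lambda_2^2,\qquad\sigma_3^2=3q^3n/2.\tag{2.3}$$
We show in Section 4.2 that every $\lambda_k$ is positive.

**THEOREM 2.2.** *Consider the ERGM (1.1) with the Gibbs sampler. Let $\theta_\star$ be a regular interior point of a compact convex set $\Theta$, and suppose $u\mapsto(a_1(u),a_2(u),a_3(u))$ is injective. Then (A1)–(A4), and hence (2.1), hold with*
$$r=3,\qquad Au=\big(\sigma_ka_k(u)\big)_{k\le3},\qquad\gamma_k=\lambda_k/N.$$
*For polynomially bounded $m$:*

*(i) If $d=3$, or if $d=2$ and $F_2$ has no triangle, then CD-$m$ is efficient for every $m\ge1$.*

*(ii) If $d=2$ and $F_2$ has a triangle, then CD-$m$ is efficient if and only if $m/n^2\to\infty$ or $\lambda_2=3$.*

*The MPLE over $\Theta$ has the same expansion as CD-1.*

The injectivity condition holds for the triad model, and for every two-parameter model in which $F_2$ has two adjacent edges.

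## 3. Proof.

This section proves Theorem 2.1. Put $\mu=\min(1,m\gamma)$. Then $\mu\ge n^{-C}$ and $c\mu\le w_k\le C\mu$ for all $k$. Probabilities refer to $p_{\theta_\star}$ unless marked otherwise.

3.1. *The Likelihood near the True Parameter.*

**LEMMA 3.1.** *We have $z(\hat\theta)=PY+o_p(1)$. For $\theta\in\mathcal N$ and any event $E$,*
$$\mathbb P_{\theta_\star}(E)\le2e^{\|z(\theta)\|^2/2}\,\mathbb P_\theta(E)^{1/2}.\tag{3.1}$$

PROOF. The log-likelihood has gradient $A^T(Y-\mathbb E_\theta Y)$. Integrating (A2) along a segment gives
$$\log(p_\theta/p_{\theta_\star})=z^TY-\|z\|^2/2+o(1),\qquad z=z(\theta),\tag{3.2}$$
with a deterministic error that is uniform on $\mathcal N$. On the range of $A$, the quadratic part equals $-\|z-PY\|^2/2$ plus a term free of $z$. Concavity and $Y=O_p(1)$ give the first claim.

Applying (3.2) at $2\theta_\star-\theta$ gives $\mathbb E_{\theta_\star}e^{-z^TY}=e^{\|z\|^2/2+o(1)}$. Hence
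$$\mathbb E_\theta(p_{\theta_\star}/p_\theta)^2=\mathbb E_{\theta_\star}(p_{\theta_\star}/p_\theta)=e^{\|z\|^2+o(1)},$$
and Cauchy–Schwarz gives (3.1). □

Equation (3.2) is local asymptotic normality. An estimate equivalent to the MLE is therefore also efficient in the usual Hájek–Le Cam sense.

3.2. *The CD Gradient far from the True Parameter.* Let
$$\mathcal Q=\Big\{\theta':\big\|(A^TA)^{1/2}(\theta'-\theta_\star)\big\|_\infty\le\sqrt{(\log n)/d}\Big\}\subset\Theta.$$

**LEMMA 3.2.** *There is $B$ such that, with probability tending to one,*
$$(\theta'-\theta)^Tg_m(\theta)\ge\mu/5$$
*for all $\theta'\in\mathcal Q$ and all $\theta\in\Theta$ with $\|z(\theta)\|\ge B\sqrt{\log n}$.*

PROOF. Fix $k$, and let $B$ exceed the corresponding constant in (A4) by one. Fix $\theta'$ and $\theta$ as in the statement, and put $h=(K_\theta\rho^s-e^{-\gamma}\rho^s)_+$. Iterating $K_\theta\rho^s\le e^{-\gamma}\rho^s+h$ gives
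$$\rho^{-s}K_\theta^m\rho^s\le e^{-m\gamma}+Z,\qquad Z=\sum_{j<m}\rho^{-s}K_\theta^jh.$$
Since $K_\theta$ preserves $p_\theta$, it contracts $L^{1/s}(p_\theta)$. Since $\mathbb E_\theta\rho=1$, Hölder's inequality gives
$$\mathbb E_{\theta'}Z=\sum_{j<m}\mathbb E_\theta\big[\rho^{1-s}K_\theta^jh\big]\le m\|h\|_{L^{1/s}(p_\theta)}\le mn^{-k}.$$
Now $\rho$ is proportional to $e^{(\theta'-\theta)^T\phi}$. On the event $Z\le\mu/4$, Jensen's inequality therefore gives
$$\exp\{-s(\theta'-\theta)^Tg_m(\theta)\}\le(\rho^{-s}K_\theta^m\rho^s)(X)\le e^{-\mu}+\mu/4\le e^{-\mu/4}.$$
So $(\theta'-\theta)^Tg_m(\theta)\ge\mu/4$ except with $\mathbb P_{\theta'}$-probability at most $4mn^{-k}/\mu$.

By (A1), this function of $\theta$ is $n^C$-Lipschitz. The bound $\mu/5$ thus follows for all admissible $\theta$ from the bound $\mu/4$ on a net of $n^C$ admissible points, where $C$ does not depend on $k$. For large $k$, the union bound fails with $\mathbb P_{\theta'}$-probability at most $n^{-2}$. By (3.1), it fails with $\mathbb P_{\theta_\star}$-probability $O(n^{-1/2})$.

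Apply this to the $2^d$ vertices of $\mathcal Q$. The inequality is affine in $\theta'$, so it holds throughout $\mathcal Q$. □

3.3. *The CD Gradient near the True Parameter.*

**LEMMA 3.3.** *Fix $B$. With probability tending to one, for all $\theta$ with $\|z(\theta)\|\le B\sqrt{\log n}$,*
$$g_m(\theta)=A^TD\big(Y-z(\theta)+\varepsilon(\theta)\big),\qquad\|\varepsilon(\theta)\|\le n^{-c}.$$

PROOF. The identity holds with $\varepsilon(\theta)=D^{-1}(I-K_\theta^m)Y-Y+z(\theta)$. Let $R_k$ be the remainder in (A3). Induction on $m$ gives
$$(I-K_\theta^m)Y_k=w_k(Y_k-\mathbb E_\theta Y_k)+\sum_{j<m}\gamma_k(1-\gamma_k)^{m-1-j}K_\theta^jR_k.$$
The coefficients in the sum are nonnegative and add up to $w_k$. Since $K_\theta$ contracts every $L^l(p_\theta)$, (A2) and (A3) give $\varepsilon(\theta)=\tilde O(n^{-c})$ under $p_\theta$.

The event $\|\varepsilon(\theta)\|>n^{-c/2}$ is therefore negligible under $p_\theta$. It is also negligible under $p_{\theta_\star}$, because the factor in (3.1) is at most $2n^{B^2/2}$. The map $\varepsilon$ is $n^C$-Lipschitz, so a union bound over a polynomial net completes the proof, with a smaller $c$. □

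3.4. *Foster–Lyapunov Drift Criterion.* Because $A$ is badly conditioned, we measure distance to a small box adapted to it. Define $\theta^\circ$ by $z(\theta^\circ)=P_mY$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $A^TDA$, with eigenvalues $h_j\ge c\mu$. With $c$ from Lemma 3.3, put
$$\beta=\|D\|^{1/2}n^{-c},\qquad y_j(\theta)=\sqrt{h_j}\,u_j^T(\theta-\theta^\circ),$$
$$\mathcal C=\{\theta:\max_j|y_j(\theta)|\le\beta\},\qquad V(\theta)=\|\theta-\Pi_{\mathcal C}\theta\|^2.$$
The weights $w_k$ have bounded ratios, so $\|P_m\|\le C$ and
$$\|z(\theta)-P_mY\|\le Cn^{-c}\quad\text{for }\theta\in\mathcal C.\tag{3.3}$$

**LEMMA 3.4.** *With probability tending to one, $\mathcal C\subset\mathcal Q$ and*
$$(\Pi_{\mathcal C}\theta-\theta)^Tg_m(\theta)\ge c\mu V(\theta)\quad\text{for all }\theta\in\Theta.\tag{3.4}$$
*For such data, the iterates (1.2) satisfy*
$$\mathbb E[V(\theta_{t+1})\mid X,\theta_t]\le(1-c\eta\mu)V(\theta_t)+\eta^2n^C.\tag{3.5}$$

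PROOF. The inclusion follows from (3.3) and $Y=O_p(1)$. If $\|z(\theta)\|\ge B\sqrt{\log n}$, then Lemma 3.2 with $\theta'=\Pi_{\mathcal C}\theta$ gives (3.4), since $V$ is bounded on $\Theta$.

Otherwise Lemma 3.3 gives $g_m=-A^TDA(\theta-\theta^\circ)+A^TD\varepsilon$. By Cauchy–Schwarz,
$$u_j^Tg_m=-\sqrt{h_j}\,(y_j+\beta_j)\quad\text{with }|\beta_j|\le\beta.$$
Projection onto a box acts coordinatewise, so $u_j^T(\theta-\Pi_{\mathcal C}\theta)=\operatorname{sign}(y_j)(|y_j|-\beta)_+/\sqrt{h_j}$. The left side of (3.4) is thus at least
$$\sum_j(|y_j|-\beta)_+^2\ge(\min_jh_j)V(\theta).$$

For (3.5), use $V(\theta_{t+1})\le\|\theta_{t+1}-\Pi_{\mathcal C}\theta_t\|^2$. Since $\Pi_{\mathcal C}\theta_t\in\Theta$, omitting $\Pi_\Theta$ from (1.2) can only increase this distance. Expand the square and apply (3.4) and (A1). □

3.5. *Proof of the Main Theorem.*

PROOF OF THEOREM 2.1. Lemma 3.1 treats the MLE. Condition on data satisfying Lemma 3.4. Iterating (3.5) gives
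$$\mathbb E[V(\theta_t)\mid X]\le Ce^{-c\eta\mu t}+\eta n^C.$$
Since $V$ is convex, both $V(\theta_t)$ and $V(\bar\theta_t)$ have conditional mean at most $n^C(\eta+1/(\eta t))$. For large $\nu$ this is $o(\|A\|^{-2})$, and (3.3) gives (2.1).

The differences $V(\theta_{t+1})-\mathbb E[V(\theta_{t+1})\mid X,\theta_t]$ are bounded martingale differences, so their averages tend to zero almost surely. Summing (3.5) and using convexity gives $\limsup_tV(\bar\theta_t)\le\eta n^C$. This proves the last claim. □

## 4. Examples.

4.1. *Fully-visible Boltzmann Machine.* We first check that the i.i.d. setting fits the assumptions. Let $X_1,\dots,X_n$ be i.i.d. from a fixed fully-visible Boltzmann machine with random-scan Gibbs kernel $k_\theta$, and let $K_\theta=k_\theta^{\otimes n}$. Let $1,\psi_1,\dots,\psi_r$ be an orthonormal eigenbasis of $k_{\theta_\star}$, where $\psi_k$ has eigenvalue $1-\gamma_k\in[0,1)$. Put $Y_k=n^{-1/2}\sum_i\psi_k(X_i)$.

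Then (A1) holds with $A$ equal to $\sqrt n$ times a fixed injective matrix. The central limit theorem and Taylor's formula give (A2). The remainder in (A3) is $n^{-1/2}$ times a sum of centered i.i.d. terms of size $O(\|\theta-\theta_\star\|)$, so it is $\tilde O(n^{-1/2})$.

For (A4), take $s=1/2$ and let $\rho_0$ be the likelihood ratio of one observation. By compactness, the spectral gap of $k_\theta$ is bounded below and $\operatorname{Var}_\theta\sqrt{\rho_0}\ge c\|\theta'-\theta\|^2$. Hence
$$\|K_\theta\sqrt\rho\|_2^2=\|k_\theta\sqrt{\rho_0}\|_2^{2n}\le(1-c\|\theta'-\theta\|^2)^n\le n^{-cB^2}.$$
So (2.1) holds, and CD is efficient whenever $m\to\infty$, however slowly.

4.2. *Exponential-family Random Graph Model.* We now prove Theorem 2.2. Let $\xi_e=x_e-p$ for each pair $e$, regard $\xi$ as a symmetric matrix with zero diagonal, and put $U_H=N\tau_H(\xi)$. Expanding $x=p+\xi$ gives
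$$u^T\phi=\text{const}+\sum_{H\in\mathcal H}a_H(u)U_H.\tag{4.1}$$
Here $\mathcal H$ is a finite list of nonempty graphs, and the linear forms $a_H(\cdot)$ do not depend on $n$. We include in $\mathcal H$ the edge, two-star and triangle, indexed by $1,2,3$, and the pair of disjoint edges, indexed by $\parallel$. The first three are the only nonempty graphs with $v(H)\le3$. Write $a_H=a_H(\theta_\star)$.

Regularity forces $a_1=\operatorname{logit}p$, and (2.2) becomes
$$\sum_{|H|\ge2}a_H\tau_H(W-p)\le\int\operatorname{kl}(W)-\kappa\|W-p\|_2^2.\tag{4.2}$$
Constant graphons give $\lambda_1=1-2q(a_2+a_\parallel)>0$. Next let $W=p+y$ where exactly one coordinate lies in $[0,\epsilon]$, and $W=p$ elsewhere. Only stars contribute to the left side of (4.2) at order $\epsilon$, so
$$\psi(y):=\tfrac12\sum_{k\ge2}a_{k\text{-star}}\,y^k\le\operatorname{kl}(p+y)-\kappa y^2,\qquad-p\le y\le1-p.\tag{4.3}$$
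Letting $y\to0$ gives $qa_2<1$, that is, $\lambda_2>0$.

All estimates below are uniform over the family $\mathcal P$ of laws proportional to $\exp\sum_{H\in\mathcal H}\alpha_HU_H$ with
$$|\alpha_1-a_1|\le n^{-1}\log^2n,\qquad|\alpha_H-a_H|\le n^{-1/2}\log^2n.$$
By injectivity, $\|Au\|\ge c\sqrt n\|u\|$. Hence $\mathcal P$ contains $p_\theta$ for all $\theta\in\mathcal N$.

Let $\partial_ef$ be the value of $f$ at $x_e=1$ minus its value at $x_e=0$. Let $\pi_e$ be the conditional probability that $x_e=1$ given the other pairs. Then
$$\ell_e:=\operatorname{logit}\pi_e-\operatorname{logit}p=(\alpha_1-a_1)+\sum_{|H|\ge2}\alpha_H\partial_eU_H.$$

A *rooted graph* $T$ has two nonadjacent roots and at least one further vertex. The further vertices are called *free*, and none of them is isolated. For $e=ij$, let $R_T(e)$ be the average of the product of $\xi$ over the edges of $T$, with the roots at $i,j$ and the free vertices placed injectively elsewhere. For $|H|\ge2$,
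$$\partial_eU_H=\tfrac12\sum_{(a,b)}R_{H-ab}(e),$$
where the sum runs over ordered edges of $H$ and $a,b$ are the roots. In particular $\partial_eU_2=y_i+y_j$ and $\partial_eU_3=3y_{ij}$, where
$$y_i=\frac1{n-2}\sum_{k\ne i,j}\xi_{ik},\qquad y_{ij}=\frac1{n-2}\sum_{k\ne i,j}\xi_{ik}\xi_{jk}.$$

**LEMMA 4.1.** *Outside a negligible event, $\max_e|\ell_e|\le Cn^{-1/72}$.*

PROOF. We use the following consequence of Theorem 1.6 of Chatterjee and Dembo [3]. For fixed graphs $G_l$ and fixed real numbers $\beta_l$,
$$\log\sum_xe^{N\sum_l\beta_l\tau_{G_l}(x)}\le N\sup_W\Big\{\sum_l\beta_l\tau_{G_l}(W)+\int\operatorname{ent}(W)\Big\}+O(n^{11/6}).$$
For the four-cycle, $\tau_{C_4}(W-p)\le\|W-p\|_2^4\le\|W-p\|_2^2$. Together with (4.2), this gives
$$\mathbb E_{G(n,p)}\exp\Big\{\sum_{|H|\ge2}a_HU_H+\kappa U_{C_4}\Big\}\le e^{Cn^{11/6}}.$$
Passing from $a$ to $\alpha$ changes the exponent by $O(n^{3/2}\log^2n)$. The normalizing constant relative to $G(n,p)$ is at least one, by Jensen's inequality. So $\mathbb Ee^{\kappa U_{C_4}}\le e^{Cn^{11/6}}$ on $\mathcal P$.

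The injective closed walks in $\operatorname{tr}\xi^4$ contribute $2(n-2)(n-3)U_{C_4}$, and the others contribute $O(n^3)$. Thus, outside a negligible event,
$$\|\xi\|_{\rm op}\le Cn\delta,\qquad\delta=n^{-1/24}.$$

Fix $e=ij$. Condition on all pairs except those joining $\{i,j\}$ to the other vertices, and suppose the submatrix on the other vertices obeys this norm bound. Any average containing an edge with both ends ranging over the other vertices is then $O(\delta)$. Indeed, after the remaining vertices are fixed, it is a bilinear form of the submatrix in bounded vectors, divided by a number of order $n^2$.

Only stars centered at $i$ or $j$ therefore matter. The conditional law has density proportional to
$$\exp\{n\psi(y_i)+n\psi(y_j)+O(n\delta)\}$$
relative to independent Bernoulli$(p)$ variables. Its normalizing constant is at least $e^{-Cn\delta}$, by Jensen's inequality. By Chernoff's bound and (4.3), each of the at most $n^2$ values of $(y_i,y_j)$ has probability at most $\exp\{Cn\delta-\kappa n(y_i^2+y_j^2)\}$. Hence $|y_i|,|y_j|\le\delta^{2/5}$ outside a negligible event.

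Where these bounds hold, the density is at most $e^{Cn\delta^{4/5}}$. Under independence, Hoeffding's inequality bounds the probability of $|y_{ij}|>\delta^{1/3}$ by $2e^{-cn\delta^{2/3}}$. So this event is negligible too.

Each $R_T(e)$ either has an edge between free vertices or equals a nonempty monomial in $y_i,y_j,y_{ij}$ up to $O(1/n)$. In both cases it is $O(\delta^{1/3})$. A union bound over $e$ completes the proof. □

We multiply averages by the following *gluing rule*. Place the free vertices of the factors independently, and sort the placements by which vertices coincide. A pattern whose number of distinct vertices is $J$ below the maximum has probability $O(n^{-J})$, and given the pattern the placement is uniform. We say that it has $J$ coincidences. Since $\xi_e^2=q+(1-2p)\xi_e$, each pattern contributes a bounded combination of averages over graphs $G$. Each such $G$ consists of all edges covered exactly once and some of the repeated edges. A vertex is *lost* if it lies on no edge of $G$.

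Expand $\pi_e$ in powers of $\ell_e$ to a sufficiently high order. By Lemma 4.1 and the gluing rule, for every $M$ there is a finite expansion
$$\pi_e-p=c_0+\sum_Tc_TR_T(e)+\tilde O(n^{-M}),\tag{4.4}$$
with deterministic $c_0=\tilde O(1/n)$ and $c_T=O(1)$. Powers of $\ell_e$ beyond the first contribute only $\tilde O(1/n)$ to the coefficient of a single edge. Consequently:

- an edge attached to either root has coefficient $c_*=qa_2+\tilde O(n^{-1/2})$;
- an edge between two free vertices has coefficient $2qa_\parallel+\tilde O(n^{-1/2})$.

Let $\omega(H)$ be the sum of $\lceil v(H')/3\rceil$ over the components $H'$ of $H$. Note that $\omega(H)\ge\lceil v(H)/3\rceil$.

**LEMMA 4.2.** *For every graph $H$, $\tau_H(\xi)=\tilde O(n^{-\omega(H)})$. In particular, $U_H=\tilde O(n)$ for nonempty $H$, and $U_H=\tilde O(1)$ if $v(H)\ge4$.*

PROOF. Identify $H$ with a fixed copy in the complete graph, and write $\xi^H=\prod_{e\in H}\xi_e$. By exchangeability, $\mathbb E\tau_H(\xi)=\mathbb E\xi^H$.

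*Step 1: graphs with many edges.* Given the pairs outside $H$, the law of $(x_e)_{e\in H}$ has density proportional to $e^Q$ relative to independent Bernoulli$(p)$ variables. Here $Q$ is a polynomial of degree at most $k_0=\max_{G\in\mathcal H}|G|$, with $Q(0)=0$ and $\partial_eQ=\ell_e$. Changing one pair changes $\ell_e$ by $O(1/n)$. Lemma 4.1 therefore gives $\max|Q|=O(n^{-1/72})$ outside a negligible event.

The powers $Q^k$ with $kk_0<|H|$ are orthogonal to $\xi^H$ under independence. Expanding $e^Q$ gives
$$\mathbb E\xi^H=O\big(n^{-|H|/(72k_0)}\big).$$

*Step 2: expectations.* We prove by induction on $M$ that $\omega(H)\ge M$ implies $\mathbb E\xi^H=\tilde O(n^{-M})$. The case $M=0$ is trivial. For given $M$, Step 1 covers all but finitely many $H$, so we may use downward induction on $v(H)+|H|$.

Choose an edge $e=ij$ of $H$, and let $H_0$ be its component. Insert (4.4) into the identity
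$$\mathbb E\xi^H=\mathbb E\big[\xi^{H-e}(\pi_e-p)\big].\tag{4.5}$$
Since $\omega(H-e)\ge\omega(H)-1$, the term with $c_0$ is $\tilde O(n^{-M})$. In the term with $R_T$, let $J$ be the number of free vertices that land on vertices of $H$.

Suppose $J\ge1$. Let $H_1,H_2,\dots$ be the other components that are hit. Suppose $H_l$ has $v_l$ vertices, is hit $J_l$ times and loses $i_l$ vertices. The untouched components remain components of $G$, so
$$\omega(H)-\omega(G)\le\sum_{l\ge0}\Delta_l,\qquad\Delta_l=\lceil v_l/3\rceil-\frac{v_l-i_l}3\le\frac{2+i_l}3.$$
For $l\ge1$ we have $i_l\le J_l$, and $i_l=0$ if $J_l=1$. Hence $\Delta_l\le2J_l/3$. If $J_0\ge1$, then $i_0\le J_0+2$ gives $\Delta_0\le1+2J_0/3$. If $J_0=0$, then either $i_0\le1$ or $H_0=e$, and in both cases $\Delta_0\le1$.

The total is at most $1+2J/3<J+1$. Thus $\omega(G)\ge\omega(H)-J$. These terms carry a factor $O(n^{-J})$, so they are $\tilde O(n^{-M})$ by the induction on $M$.

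Suppose $J=0$. Then $G$ arises by replacing $e$ with $T$ on new free vertices. The part of $G$ that replaces $H_0$ has at least as many vertices and edges as $H_0$. So $\omega(G)\ge\omega(H)$, and the downward induction applies unless both counts are unchanged.

Both counts are unchanged in only two cases: $T$ is an edge attached to one root and the other root is a leaf of $H$; or $T$ is an edge between free vertices and both roots are leaves. In these cases $G\cong H$. The coefficient of $\mathbb E\xi^H$ on the right of (4.5) therefore tends to
$$0,\qquad qa_2,\qquad\text{or}\qquad2q(a_2+a_\parallel),$$
according as $e$ contains zero, one or two leaves. Each limit is less than one. Moving this term to the left completes the induction.

*Step 3: higher moments.* For even $k$, apply the gluing rule to $\tau_H(\xi)^k$. Call the components of the $k$ copies *pieces*, and group them into clusters connected by shared vertices. Consider a cluster of $b$ pieces, with sizes $v_l$ and $J$ coincidences. Its incidence graph between pieces and vertices is connected and has cycle rank $J-b+1$.

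Every lost vertex lies on a repeated edge, and every repeated edge gives a four-cycle in the incidence graph. Choose repeated edges successively, each covering a lost vertex not yet covered. The resulting four-cycles are linearly independent, since each uses a new vertex. So at most $2(J-b+1)$ vertices are lost. The graph $G$ left by this cluster satisfies
$$J+\frac{v(G)}3\ge J+\frac{\sum_lv_l-J-2(J-b+1)}3=\sum_l\frac{v_l+2}3-\frac23.$$
By integrality, $J+\omega(G)\ge\sum_l\lceil v_l/3\rceil$. Summing over clusters and applying Step 2 gives $\mathbb E\tau_H(\xi)^k=\tilde O(n^{-k\omega(H)})$. □

The Gibbs kernel is $I+L/N$. We use its generator and the associated quadratic form,
$$Lf=\sum_e(\pi_e-x_e)\partial_ef,\qquad\Gamma(f,h)=\sum_e\partial_ef\,\partial_eh.$$
Conditioning on all pairs but $e$ gives
$$-\mathbb E[hLf]=\mathbb E\sum_e\pi_e(1-\pi_e)\,\partial_ef\,\partial_eh.\tag{4.6}$$
Put $Y_k^0=(U_k-\mathbb E_{\theta_\star}U_k)/\sigma_k$ for $k=1,2,3$. These are the approximate eigenfunctions.

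**LEMMA 4.3.** *Uniformly over $\mathcal P$:*

*(a) $LY_k^0=-\lambda_k(Y_k^0-\mathbb EY_k^0)+\tilde O(n^{-1/2})$;*

*(b) $q\,\Gamma(Y_k^0,Y_l^0)=\lambda_k\mathbb I(k=l)+\tilde O(n^{-1/2})$;*

*(c) $\operatorname{Cov}Y^0=I_3+\tilde O(n^{-c})$;*

*(d) if $v(H)\ge4$, then $LU_H$ and $\Gamma(U_H,U_H)$ are $\tilde O(1)$.*

PROOF. Since $U_H$ is multilinear and homogeneous in $\xi$,
$$LU_H=-|H|U_H+\sum_e(\pi_e-p)\partial_eU_H.$$
Insert (4.4) with $M=2$. For $|H|\ge2$, the term with $c_0$ is $\tilde O(1)$ by Lemma 4.2. Summing a product of rooted averages over $e$ gives terms $O(n^{-J})U_G$, where $U_\emptyset=N$. By Lemma 4.2, such a term is $\tilde O(1)$ unless
$$J=0\text{ and }v(G)\le3,\qquad\text{or}\qquad J=1\text{ and }G=\emptyset.\tag{4.7}$$

Suppose $v(H)\ge4$. Each rooted graph in $\partial_eU_H$ has at least two free vertices. One coincidence cannot remove both. With no coincidence, a second factor adds either two free vertices or a free vertex and a root. So (4.7) never occurs, which proves (d).

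For the other graphs we list the terms satisfying (4.7). In $LU_3$ they are constants. In $LU_2$ they come only from $y_i^2$ and $y_j^2$. In $LU_1$ they come from the graphs $T$ that span at most three vertices. This gives
$$\begin{aligned}
LU_1&=-\big(\lambda_1+\tilde O(n^{-1/2})\big)U_1+O(1)U_2+O(1)U_3+\text{const}+\tilde O(1),\\
LU_2&=-(2-2c_*)U_2+c_*qn+\tilde O(1),\\
LU_3&=-3U_3+\text{const}+\tilde O(1),
\end{aligned}\tag{4.8}$$
where the coefficients of the $U_k$ are deterministic. Writing $\Gamma_{kl}=\Gamma(U_k,U_l)$, the same enumeration gives
$$\Gamma_{11}=N,\qquad\Gamma_{12}=2U_1,\qquad\Gamma_{13}=3U_2,$$
$$\Gamma_{22}=2U_2+qn+\tilde O(1),\qquad\Gamma_{23}=\tilde O(1),\qquad\Gamma_{33}=\tfrac92q^2n+\tilde O(1).$$

Let $Z=U_k-\mathbb EU_k$ with $k\in\{2,3\}$. Since $\mathbb ELU_k=0$, (4.8) gives $LZ=-(\lambda_k+o(1))Z+R$ with $R=\tilde O(1)$. Apply (4.6) with $f=Z$ and $h=Z^{l-1}$ for even $l$. As $|\partial_eZ|\le3$,
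$$c\,\mathbb EZ^l\le\mathbb E|RZ^{l-1}|+C_l\,\mathbb E\big[\Gamma_{kk}(1+Z^{l-2})\big].$$
Since $\Gamma_{kk}=\tilde O(n)$, Hölder's inequality gives $Z=\tilde O(\sqrt n)$. Also $U_1=\tilde O(n)$. Centering (4.8) now proves (a).

Taking expectations in (4.8) gives $\mathbb EU_2=q^2a_2n/\lambda_2+\tilde O(\sqrt n)$. Hence $\Gamma_{22}=2qn/\lambda_2+\tilde O(\sqrt n)$, and (b) follows from (2.3).

For (c), apply (4.6) with $f=Y_k^0$ and $h=Y_l^0-\mathbb EY_l^0$. By (a), the left side is $\lambda_k\operatorname{Cov}(Y_k^0,Y_l^0)+\tilde O(n^{-1/2})$. By Lemma 4.1 and Cauchy–Schwarz, replacing $\pi_e(1-\pi_e)$ by $q$ on the right costs $\tilde O(n^{-c})$. Now use (b). □

PROOF OF THEOREM 2.2. By (4.1), $\phi=\text{const}+A^TY^0+R$, where the coordinates of $R$ are fixed combinations of the $U_H$ with $v(H)\ge4$. Set
$$Y=Y^0+A(A^TA)^{-1}R.$$
Then (A1) holds. Since $\|A(A^TA)^{-1}\|=O(n^{-1/2})$, Lemma 4.2 gives $Y-Y^0=\tilde O(n^{-1/2})$. By Lemma 4.3(d), parts (a)–(c) also hold for $Y$. Part (a) is (A3).

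*Verification of (A2).* We have $\nabla_\theta\mathbb E_\theta Y=(\operatorname{Cov}_\theta Y)A$. Integrating (c) gives the required expansion of $\mathbb E_\theta Y$. For fixed $\zeta\in\mathbb R^3$, tilting $p_{\theta_\star}$ by $e^{\zeta^TY^0}$ gives a law in $\mathcal P$. By (c), the cumulant generating function of $Y^0$ therefore tends to $\|\zeta\|^2/2$. Hence $Y\Rightarrow N(0,I_3)$.

*Verification of (A4).* Fix $k'$ and let $\|z(\theta')\|\le\sqrt{\log n}$. The tilts of $p_{\theta'}$ with $\|\zeta\|\le\log n$ lie in $\mathcal P$. Part (c) and Chernoff's bound give
$$\mathbb P_{\theta'}\big(|Y_l^0-\mathbb E_{\theta'}Y_l^0|>y\big)\le2e^{-y^2/4},\qquad0\le y\le\log n.$$
Let $u=\theta'-\theta$ and $f=u^T\phi$. By this bound and parts (a) and (b), there is a set $\mathcal G$ with $\mathbb P_{\theta'}(\mathcal G^c)\le n^{-k'}$ on which
$$|L_{\theta'}f|\le C_{k'}\sqrt{\log n}\,\|Au\|,\qquad\Gamma(f,f)\ge c\|Au\|^2.$$

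The conditional log odds are uniformly bounded on $\Theta$, and those at $\theta'$ and $\theta$ differ by $\partial_ef$. So there is $c_1>0$, depending only on $\Theta$ and the $F_j$, with
$$L_\theta f=L_{\theta'}f-\sum_e(\pi_e^{\theta'}-\pi_e^\theta)\partial_ef\le L_{\theta'}f-2c_1\Gamma(f,f).$$
If $\|Au\|\ge B\sqrt{\log n}$ with $B$ large, then $L_\theta f\le-c_1\Gamma(f,f)$ on $\mathcal G$. Since $|\partial_ef|\le C$,
$$\frac{K_\theta\rho^s}{\rho^s}\le1+\frac{sL_\theta f+Cs^2\Gamma(f,f)}N.$$
Choose $s$ small, independently of $k'$. On $\mathcal G$ the ratio is at most $1-c(\log n)/N\le e^{-\gamma}$, and everywhere it is at most $C$. Therefore
$$\mathbb E_\theta(K_\theta\rho^s-e^{-\gamma}\rho^s)_+^{1/s}\le C\,\mathbb E_\theta[\rho\,\mathbb I(\mathcal G^c)]\le Cn^{-k'}.$$
Taking $k'>k/s$ proves (A4).

*Efficiency.* If $d=3$, then $P_m=P=I_3$. If $d=2$, the range of $A$ is spanned by $(1,0,0)$ and $(0,\sigma_2pb_2(F_2),\sigma_3b_3(F_2))$, and $b_2(F_2)>0$. When $b_3(F_2)=0$, this is a coordinate plane, so $P_m=P$. This proves (i).

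When $b_3(F_2)>0$, the second vector has a fixed direction with two nonzero entries. So $P_m-P\to0$ if and only if $w_2/w_3\to1$. Along a subsequence with $m/N\to\tau\in[0,\infty]$,
$$\frac{w_2}{w_3}\to\frac{1-e^{-\lambda_2\tau}}{1-e^{-3\tau}},$$
read as $\lambda_2/3$ at $\tau=0$. The limit is one exactly when $\tau=\infty$ or $\lambda_2=3$. This proves (ii).

Finally, a maximizer $\theta$ of the pseudo-likelihood over $\Theta$ satisfies $(\theta'-\theta)^Tg_1(\theta)\le0$ for all $\theta'\in\Theta$. By (3.4) it lies in $\mathcal C$, and (3.3) gives its expansion. □

4.3. *The Triad and Edge–Triangle Models.* In the triad model, let $\Delta$ be the estimation error of the MLE, the MPLE or CD-$m$. For each of them,
$$\Big(\sigma_1(\Delta_1+2p\Delta_2+3p^2\Delta_3),\ \sigma_2(\Delta_2+3p\Delta_3),\ \sigma_3\Delta_3\Big)=Y+o_p(1)\Rightarrow N(0,I_3).$$
One combination is estimated at rate $n^{-1}$ and two at rate $n^{-1/2}$. The ill-conditioning of the pseudo-likelihood is thus shared by the likelihood, and here it costs no efficiency.

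The standard errors reported by logistic regression are nevertheless too small. By Lemmas 4.1 and 4.3(b), the negative Hessian of the log pseudo-likelihood at the MPLE is equivalent, as a quadratic form, to $A^T\operatorname{diag}(\lambda_k)A$. Its inverse understates the variance of the triangle coefficient by the factor $\lambda_3=3$. A nominal 95% interval has limiting coverage $\mathbb P(|N(0,1)|\le1.96/\sqrt3)\approx74\%$ at every regular parameter.

In the edge–triangle model, put $J_2=9p^2\sigma_2^2$ and $J_3=\sigma_3^2$. By (2.1), the asymptotic variance of the MLE of the triangle coefficient, divided by that of CD-$m$, is
$$\frac{(w_2J_2+w_3J_3)^2}{(J_2+J_3)(w_2^2J_2+w_3^2J_3)}\ge\frac{4w_2w_3}{(w_2+w_3)^2}.$$
The bound is Kantorovich's inequality. At a regular ferromagnetic parameter, $\lambda_2=1+\lambda_1\in(1,2]$. Concavity of $\gamma\mapsto1-(1-\gamma)^m$ gives $1\le w_3/w_2\le3/\lambda_2<3$. Every chain length therefore has efficiency above $3/4$, and full efficiency requires exactly that the number of sweeps $m/N$ diverge.

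## 5. Discussion.

The analyses in [10, 14] control CD by making the bias of its gradient small. Theorem 2.1 gives a different explanation of its success. A short chain multiplies each eigencomponent of the score by a factor $w_k$, which may be far from one. This moves the estimate only when the model ties together components with different factors. The triad model has a parameter for each component, so a single edge update per iteration reaches the MLE to first order. The edge–triangle model ties two components together and loses efficiency.

This qualifies the advice in [14] to use the fastest kernel. Under our assumptions, the accuracy of CD depends on the ratios of the $w_k$ and not on the global mixing time. The time average and the last iterate reach this accuracy in polynomially many steps, including at parameters where the sampler needs exponential time to mix.

Our learning rate is polynomially small, and we have not optimized its exponent. Theorem 2.2 concerns dense graphs, the Gibbs sampler and regular parameters. It does not cover critical points, phase coexistence, the symmetry-broken phase, or sparse models such as those in [5].
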